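# Subquadratic Algorithms and a Conditional Separation for Time-Dependent Shortest Path Problems in Series-Parallel Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When arc travel times vary over the day, a path can be chosen to minimize its duration or to minimize only the time spent moving. Waiting at intermediate nodes is useless for the first objective and useful for the second. The second problem has been observed to be much harder in practice, yet both can be solved with about one shortest path computation per breakpoint of the travel time functions. We ask whether the difference is inherent.

We study two-terminal series-parallel networks whose travel time functions are continuous, piecewise linear and strictly first-in first-out, with $M$ linear pieces in total. Breakpoint enumeration takes quadratic time on these networks. We find a minimum duration path with $M^{1+o(1)}$ arithmetic operations. We find a minimum travel time path with $M^{3/2+o(1)}$ operations, and with $O(M\log^2 M)$ operations if the network is a single route. We also reduce finding a minimum weight triangle in a graph, in linear time, to the minimum travel time problem on series-parallel networks with five arcs per route. Thus, under the conjecture that triangles cannot be detected in almost linear time, minimizing travel time in series-parallel networks is harder than minimizing duration by a polynomial factor.

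**keywords:** time-dependent travel times, minimum duration paths, waiting, series-parallel networks, fine-grained complexity

## 1 Introduction

Congestion makes the time needed to traverse a road depend on when the traversal starts. A vehicle that must complete a trip within a given time horizon therefore has to choose a schedule as well as a route. In the Minimum *Duration* Time-Dependent Path Problem (MDP), all time between departure and arrival is counted. In the Minimum *Travel Time* Time-Dependent Path Problem (MTTP), only time in motion is counted, so the vehicle may gain by stopping until congestion clears.

For piecewise linear travel times, Foschini et al. (2014) solve the MDP with two shortest path computations per breakpoint. He et al. (2019) obtain essentially the same bound for the MTTP, and develop dynamic discretization discovery algorithms for both problems. In their experiments, however, the MTTP is far more expensive. They point out that waiting links the searches made from different breakpoints, so that these can no longer be treated separately.

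This raises a question that, to our knowledge, has not been studied: *is the MTTP inherently harder than the MDP?* To show that it is, one needs a class of networks on which the MDP has a much faster algorithm, together with a reason why the MTTP has none.

We show that series-parallel networks form such a class. Our results are summarized in Table 1, where $m$ is the number of arcs and $M\ge m$ is the total number of linear pieces. Route choice without waiting can be handled in almost linear time, and so can waiting without route choice. Together, they are at least as hard as finding a minimum weight triangle in a graph with $\Theta(M)$ edges. Even so, the work per linear piece can be reduced from about $m$ to about $\sqrt m$.

| Problem | Network | Upper bound | Lower bound |
|---|---|---|---|
| MDP | series-parallel | $M^{1+o(1)}$ | |
| MTTP | single route | $O(M\log^2M)$ | |
| MTTP | series-parallel | $M^{1+o(1)}\sqrt m$ | $M^{1+\delta}$ for some $\delta>0$, under the triangle conjecture |

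*Table 1: Results for continuous, piecewise linear, strictly first-in first-out travel times. Upper bounds count arithmetic operations.*

Section 2 defines the problems and reviews earlier work. Section 3 treats the MDP. Sections 4 and 5 treat the MTTP on a single route and on series-parallel networks, respectively. Section 6 proves the lower bound.

## 2 Problem Description

Let $D=(N,A)$ be a directed network with source $1$, sink $n$ and $m$ arcs, and let $[0,T]$ be the time horizon. Each arc $a$ has a continuous, piecewise linear travel time $c_a(t)>0$. We assume the strict First-In First-Out (FIFO) property, meaning that all slopes exceed $-1$. We extend $c_a$ by constants outside $[0,T]$, so that $f_a(t)=t+c_a(t)$ is an increasing bijection of $\mathbb R$.

A *breakpoint* of a function is a point at which its slope changes. It is *convex* if the slope increases. The functions $c_a$ have $M$ linear pieces on $[0,T]$ in total, and hence at most $2M$ breakpoints.

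A *route* is a path $(a_1,\dots,a_k)$ from source to sink. A *feasible timed path* is a route with entry times satisfying
$$t_1\ge0,\qquad t_{i+1}\ge f_{a_i}(t_i)\quad(i<k),\qquad f_{a_k}(t_k)\le T.$$
The MDP minimizes $f_{a_k}(t_k)-t_1$, and the MTTP minimizes $\sum_i c_{a_i}(t_i)$. We assume that a feasible timed path exists, which one shortest path computation can check.

The *idle time* of a vehicle at time $t$ is $t$ minus its travel time so far. Let $w_j(t)$ be the greatest idle time with which a vehicle, available at the source from time $0$, can be at node $j$ at time $t$. The optimal value of the MTTP is $T-w_n(T)$.

A network is (two-terminal) *series-parallel* if it is a single arc or is formed from two such networks $H_1,H_2$ in one of two ways. The series composition $H_1H_2$ identifies the sink of $H_1$ with the source of $H_2$. The parallel composition $H_1+H_2$ identifies the two sources and the two sinks. The binary *decomposition tree* recording these steps can be found in linear time (Valdes et al. 1982).

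The *arrival function* $f_H$ maps a departure time at the source of $H$ to the earliest arrival time at its sink. By the FIFO property,
$$f_{H_1H_2}=f_{H_2}\circ f_{H_1},\qquad f_{H_1+H_2}=\min\{f_{H_1},f_{H_2}\}.$$

Our algorithms are exact and deterministic, and we count arithmetic operations and comparisons at unit cost. The notation $\tilde O$ hides polylogarithmic factors, and $O^*$ hides factors of the form $2^{O(\sqrt{\log M})}=M^{o(1)}$.

On an acyclic network with $K$ breakpoints, the enumeration algorithms of Foschini et al. (2014) and He et al. (2019) take $\tilde O((K+1)m)$ time. This is quadratic in $M$ when $K$ and $m$ are comparable. Li et al. (2017) study the travel time objective with designated parking nodes. Omer and Poss (2019) and He et al. (2021) study limits and penalties on waiting, and distinguish polynomial from NP-hard variants.

Less is known about restricted networks. Borradaile and Shirley (2017) bound the number of breakpoints of an arrival function by $Mn^{O(\log^2k)}$ for treewidth $k$. Correa et al. (2017) obtain a linear bound for series-parallel networks in the parametric shortest path problem, where arc lengths are affine and are simply added. Blauth et al. (2022) give $O(M\log m)$ algorithms for networks composed entirely in series or entirely in parallel.

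For a single route, Hashimoto et al. (2008) optimize the schedule in quadratic time in a more general model than ours. Faster methods are known for convex penalties with constant travel times (Ibaraki et al. 2008), and for a more restricted cost model (Blauth et al. 2022).

## 3 An Almost Linear Algorithm for the MDP

Evaluating the decomposition tree from the leaves upward can take quadratic time, because the tree may be deep. We first reorganize the network using the distributive law, in the manner of Brent's (1974) restructuring of arithmetic expressions. For example, $a(b+cXd)e$ and $abe+(ac)X(de)$ have the same routes, if we identify each copy of an arc with its original. Networks with the same routes have the same arrival function, and the same MDP and MTTP solutions.

**Lemma 1** *Let $D$ be series-parallel and let $1\le r<m$. In $O(m)$ time we can construct a network with the same routes as $D$, of the following form. It consists of a series-parallel* skeleton *with at most $10m/r$ arcs, each replaced by a series-parallel* block *with at most $2r$ arcs. Each arc of $D$ has at most two copies in total.*

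*Proof.* Call a node of the decomposition tree *heavy* if it has more than $r$ leaves below it, and *light* otherwise. Fewer than $m/r$ heavy nodes have no heavy child. Each has at most $2r$ leaves and becomes a block. Fewer than $m/r$ nodes have two heavy children, and these compositions remain in the skeleton.

The other heavy nodes form fewer than $2m/r$ maximal chains. Cut each chain into segments, closing a segment as soon as its light children have more than $r$ leaves in total. This gives fewer than $3m/r$ segments, each with at most $2r$ such leaves.

Let $X$ be the heavy child of the lowest node of a segment. Moving up the segment, we maintain an expression $\alpha+\gamma X\beta$ with the same routes as the current node. Initially $\alpha,\beta,\gamma$ are absent. For a light child $Y$, the triple $(\alpha,\gamma,\beta)$ becomes

- $(\alpha+Y,\gamma,\beta)$ if $Y$ is added in parallel,
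- $(Y\alpha,Y\gamma,\beta)$ if $Y$ is placed in front, and
- $(\alpha Y,\gamma,\beta Y)$ if $Y$ is placed behind.

In the last two cases an absent $\alpha$ remains absent. Each $Y$ occurs at most once in $\alpha$, and at most once in $\beta$ and $\gamma$ together. The final $\alpha,\beta,\gamma$ become blocks, so there are at most $m/r+9m/r$ blocks. □

The minimum of two functions can have about twice as many breakpoints as the two have together. Following Foschini et al. (2014), we control this growth by using concavity between convex breakpoints.

**Lemma 2** *Let $H$ be a series-parallel network with $\ell$ arcs, whose arrival functions have $p$ breakpoints in total, $\kappa$ of them convex. Then $f_H$ has at most $\kappa$ convex breakpoints and at most $p+(\ell-1)(\kappa+1)$ breakpoints. It can be computed in $O(\ell(p+\ell(\kappa+1)))$ time.*

*Proof.* Consider one composition, of functions $f$ and $g$. One-sided slopes are positive and multiply in $g\circ f$. So each breakpoint of $g\circ f$ comes from a distinct breakpoint of $f$ or $g$, and each convex one comes from a convex one.

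Now let $h=\min\{f,g\}$. If $h(t)=f(t)$, then $h'_-(t)\ge f'_-(t)$ and $h'_+(t)\le f'_+(t)$. Hence every convex breakpoint of $h$ is a convex breakpoint of $f$ or $g$. This proves the first bound by induction.

The convex breakpoints of $f$ and $g$ cut the time axis into at most $\kappa+1$ intervals, on each of which both are concave. If they have $x$ and $y$ breakpoints inside such an interval, then $h$ is the minimum of $x+y+2$ lines there, and has at most $x+y+1$ breakpoints inside it. Thus each of the $\ell-1$ compositions adds at most $\kappa+1$ breakpoints. Each is computed by a linear sweep. □

**Proposition 1** *The arrival function of a series-parallel network has at most $M\,2^{O(\sqrt{\log m})}$ breakpoints. It can be computed, and the MDP solved, in $O(M\,2^{O(\sqrt{\log m})})$ time.*

*Proof.* Assume $m\ge2$ and fix $b=2^{\lceil\sqrt{\log_2m}\rceil}$. Given a network $H$ with $m_H>2b$ arcs, apply Lemma 1 with $r=m_H/(2b)$. Compute the arrival functions of the blocks recursively, and combine them on the skeleton by Lemma 2. A network with $2\le m_H\le2b$ is its own skeleton, with single arcs as blocks. Every skeleton has at most $20b$ arcs, and the recursion has depth $d=O(\sqrt{\log m})$.

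Let $K_H$ be the number of breakpoints on the arcs of $H$, and let $p(H)$ be the number of breakpoints of $f_H$. By Lemmas 1 and 2, the arrival functions of the blocks of $H$ have at most $2K_H$ convex breakpoints in total. Therefore
$$p(H)\le\sum_{\text{blocks }H'\text{ of }H}p(H')+20b(2K_H+1),$$
and the work at $H$ is $O(b)$ times the right-hand side.

An arc has at most $2^i$ copies at depth $i$, so the sum of $K_H+1$ over the whole recursion is $O(2^dM)$. Unrolling the inequality shows that the right-hand sides at any one depth sum to $O(b2^dM)$. The total time is $O(db^22^dM)$, as claimed.

Waiting at intermediate nodes cannot reduce the duration. So the MDP is solved by minimizing $f_D(t)-t$ over $[0,f_D^{-1}(T)]$ in one scan, and then computing a fastest path for the best departure time. □

## 4 A Near-Linear Algorithm for the MTTP on a Single Route

For a continuous piecewise linear function $w$ on $[t_0,\infty)$, define
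$$(R_\theta w)(t)=\max_{t_0\le s\le t}\{w(s)+\theta(t-s)\}.$$
Then $R_1R_\theta=R_1$ for $\theta\le1$. On a route with nodes $1,\dots,n$, the idle times satisfy $w_1(t)=t$ for $t\ge0$ and
$$w_{j+1}=R_1\bigl(w_j\circ f_{(j,j+1)}^{-1}\bigr).\tag{1}$$
Each application of $R_1$ may alter a constant fraction of all pieces. We will make these changes implicitly, and pay only when a piece disappears.

**Definition 1** *A maximal linear piece of $w$ is a* valley *if its slope is smaller than that of each adjacent piece. The* key *of a piece that is not a valley is its slope. The key of a valley is the slope of the chord from its left end to the right end of its successor. If the successor is unbounded, the key is the successor's slope, and if there is no successor, the key is $+\infty$.*

**Lemma 3** *Suppose that all keys are at least $\theta$, and that exactly $\ell\ge0$ of them equal $\theta$. Then $R_\theta w$ is obtained by rotating each valley of slope less than $\theta$ about its left end to slope $\theta$, and extending it until it meets its successor (indefinitely, if it never does). The number of pieces falls by at least $\ell/2$. Apart from pieces within a bounded number of positions of one with key $\theta$, every piece survives with the same key and the same valley status.*

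*Proof.* The function $(R_\theta w)(t)-\theta t$ is the running maximum of $\varphi(t)=w(t)-\theta t$. By the assumption on keys, $\varphi$ decreases only on valleys. It recovers each loss by the end of the next piece, if that piece is bounded. This gives the description of $R_\theta w$.

Valleys are not adjacent, and only their right ends move. So the chords defining their keys do not change, nor do the slopes of other pieces. A piece can vanish only if its predecessor is a valley with key $\theta$. A rotated valley can reach the slope of a neighbor only if that neighbor has key $\theta$. Away from these places, adjacent slopes keep their strict order. This proves the last claim.

If a valley has key $\theta$, its successor vanishes. Any other piece with key $\theta$ has a neighbor of smaller slope, which must be a valley. If that valley precedes the piece, its key is at most $\theta$, hence equal to $\theta$, and the piece vanishes. Otherwise the piece merges with the rotated valley that follows it. One of these two types accounts for at least $\ell/2$ of the keys equal to $\theta$, which gives the stated decrease. □

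**Proposition 2** *The MTTP on a single route can be solved in $O(M\log^2M)$ time.*

*Proof.* Store the pieces of the current function in a balanced search tree. Each piece holds its slope, its key and a point on its line. For a valley, this point is its left end. Each subtree holds its least key. We keep the start of the domain separately, and obtain other endpoints by intersecting adjacent lines. The piece containing a given time is then found in $O(\log^2M)$ time.

We need two updates on ranges of pieces. The change of time $t\mapsto at+b$, with $a>0$, moves the stored points and divides slopes and keys by $a$. Raising all slopes to at least $\theta$ leaves points and keys unchanged. Any sequence of these updates is described by three numbers, so each can be applied lazily in $O(\log M)$ time.

To perform (1), locate the breakpoints of the arc, cut the pieces there, and apply the appropriate change of time to each range. Near each cut, merge collinear neighbors and recompute points and keys. Each breakpoint creates at most one piece and requires $O(1)$ such repairs.

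Next, while the least key $\theta$ is at most $1$, apply $R_\theta$. To do so, list the $\ell$ pieces with key $\theta$, raise all slopes to at least $\theta$, and make the $O(\ell)$ deletions, merges and repairs required by Lemma 3. When all keys exceed $1$, apply $R_1$ by raising slopes. Since $R_1R_\theta=R_1$, the result is $w_{j+1}$.

Only $O(M)$ pieces are ever created, so the values $\ell$ sum to $O(M)$. This gives the time bound for computing $T-w_n(T)$.

To recover the schedule, undo the updates in reverse order, starting at $(n,T)$. At $(j,t)$, let $s\le t$ be least such that $w_j(t)=w_j(s)+t-s$. Then $w_j(s)$ is attained without waiting at $j$, so the vehicle arrives at $j$ at time $s$. □

The same proof allows an additional continuous piecewise linear cost for entering each arc, with its pieces counted in $M$. Subtracting a linear function on a range shifts slopes and keys equally, and can also be done lazily. No convexity is needed.

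## 5 A Subquadratic Algorithm for the MTTP

We now allow both route choice and waiting. The time-expanded network (TEN) of He et al. (2019) can have a timed copy of every node for every breakpoint. We keep that many copies only at the skeleton nodes of Lemma 1. The main task is to carry idle times across a block without making all those copies inside it.

### 5.1 Foundational Theory

A *travel subpath* is a maximal part of a timed path that contains no waiting. An *anchor* is one of the timed nodes $(1,0)$ and $(n,T)$, or a pair $(x,\tau)$ where $\tau$ is a breakpoint of an arc leaving $x$. The next statement is a form of Lemma 1 and Proposition 1 of He et al. (2019). We include a short proof.

**Lemma 4** *In an acyclic network, the MTTP has an optimal solution in which*

1. *every part of a travel subpath is a fastest path for its departure time, and*
2. *every travel subpath starts at $(1,0)$, ends at $(n,T)$, or enters one of its arcs at a breakpoint of that arc.*

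*Proof.* Every optimal solution has the first property, since otherwise we could substitute a faster path and wait at its end.

Fix an optimal route and, for each of its arcs, a closed linear piece containing the entry time. Choosing the entry times within these pieces is a linear program over a polytope. Take an optimal vertex. A travel subpath violating the second property could be started slightly earlier or slightly later, with its other entry times following affinely. This is impossible at a vertex. □

The difficult case will be a vehicle that stops once inside a block, between two travel subpaths whose anchors lie outside it. Its wait is a piecewise affine function of the times $s$ and $t$ at which it enters and leaves the block.

**Definition 2** *A* patch *is an affine function $\pi(s,t)$ with a domain $I\times J$, where $I$ and $J$ are closed, possibly unbounded, intervals.*

Let $S$ and $S'$ be finite sets of times and let $h:S\to\mathbb R$. We use two standard operations.

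- A *query* returns $\max\{h(s)+\sigma s:s\in S\cap I\}$ for a given slope $\sigma$ and interval $I$.
- An *offer* proposes the value of a given linear function to each $t\in S'\cap J$, for a given interval $J$. Each $t$ keeps its best proposal.

A batch of $q$ operations takes $\tilde O(|S|+|S'|+q)$ time. For queries, store an upper convex hull at each node of a balanced tree on $S$. For offers, assign each function to logarithmically many nodes of a balanced tree on $S'$, and finally compute the upper envelope at each node.

Given an affine $\pi$ and a rectangle $I\times J$, one query and one offer propose $\max_{s\in S\cap I}\{h(s)+\pi(s,t)\}$ to every $t\in S'\cap J$. We call this *applying $\pi$ directly* to the rectangle. The next lemma adds the requirement that $t$ be reachable from $s$.

**Lemma 5** *Let $f:S\to\mathbb R$ be strictly increasing, and let $q$ patches be given. The values*
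$$\max\{h(s)+\pi(s,t):\ s\in S,\ f(s)\le t,\ \pi\text{ a patch defined at }(s,t)\}$$
*can be computed for all $t\in S'$ in $\tilde O(|S|+|S'|+q)$ total time.*

*Proof.* We reduce the problem in three steps to searching Monge matrices.

*Step 1: chains of rectangles.* Sort the elements $s\in S$ and $t\in S'$ together by the values $f(s)$ and $t$, placing elements of $S$ first in ties. Build a balanced binary tree on this order. At each internal node, pair the elements of $S$ below the left child with the elements of $S'$ below the right child. These products partition the pairs with $f(s)\le t$.

We treat each of the logarithmically many levels separately. The bounding rectangles $Q_1,Q_2,\dots$ of the nonempty products on one level form a chain: $Q_{i+1}$ lies strictly above and strictly to the right of $Q_i$. Let $|Q_i|$ be the number of elements of $S$ and $S'$ defining $Q_i$. These numbers sum to at most $|S|+|S'|$.

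*Step 2: removing the domains.* Suppose that the domain of a patch meets $Q_i$ without containing it. Then one of the at most four lines bounding the domain meets $Q_i$. A horizontal or vertical line meets at most one rectangle of the chain. We apply the patch directly to these at most four intersections.

The rectangles contained in the domain have consecutive indices. Split this index range into logarithmically many dyadic intervals, and assign the patch to each. Every index lies in logarithmically many dyadic intervals. It therefore suffices to solve the following problem in $\tilde O(|\Pi|+\sum_{i\in\Delta}|Q_i|)$ time: apply every function in a set $\Pi$ to every $Q_i$ with $i$ in an index interval $\Delta$.

*Step 3: ordering the gradients.* Compute the upper envelope of $\Pi$ over a large rectangle containing the chain. This is a convex hull computation in three dimensions (Preparata and Hong 1977). Its full-dimensional cells $C_\pi$ are closed convex polygons that cover the rectangle and have $O(|\Pi|)$ edges in total. A function $\pi$ is needed on $Q_i$ only if $C_\pi$ meets $Q_i$.

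Let $Q_i^-$ be the closed quadrant below and to the left of the upper right corner of $Q_i$. Let $Q_i^+$ be the closed quadrant above and to the right of its lower left corner. By binary search over $\Delta$, find
$$a(\pi)=\min\{i:C_\pi\cap Q_i^-\ne\emptyset\},\qquad b(\pi)=\max\{i:C_\pi\cap Q_i^+\ne\emptyset\}.$$
Each test takes time linear in the size of the cell. If $C_\pi$ meets $Q_i$, then $a(\pi)\le i\le b(\pi)$, so we discard $\pi$ if this range is undefined or empty. Otherwise, apply $\pi$ directly to $Q_{a(\pi)}$ and $Q_{b(\pi)}$. Split the indices strictly between them into dyadic intervals, and assign $\pi$ to each.

Let $\Pi'$ be the set assigned to one such interval $\Delta'$. Take $i\in\Delta'$ and two functions $\pi=\sigma s+\tau t+c$ and $\pi'=\sigma's+\tau't+c'$ in $\Pi'$. Both cells meet $Q_{i-1}^-$, and both meet $Q_{i+1}^+$. The difference $\pi-\pi'$ is nonnegative on $C_\pi$ and nonpositive on $C_{\pi'}$, so it has a zero in each of these two convex quadrants. The second zero exceeds the first in both coordinates. Hence
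$$(\sigma-\sigma')(\tau-\tau')\le0.\tag{2}$$

*Step 4: matrix searching.* Let $\Omega=\max_{\pi\in\Pi'}\pi$, and let $s<s'$ and $t<t'$. Suppose that $\pi$ attains the maximum at $(s,t)$ and $\pi'$ attains it at $(s',t')$. Writing $z=\Omega(s,t)+\Omega(s',t')$, we have
$$\pi(s,t')+\pi'(s',t)=z+(\tau-\tau')(t'-t),$$
$$\pi(s',t)+\pi'(s,t')=z+(\sigma-\sigma')(s'-s).$$
By (2), at least one of these is at least $z$. Therefore
$$\Omega(s,t)+\Omega(s',t')\le\Omega(s,t')+\Omega(s',t).$$
This is the Monge inequality, and adding $h(s)$ preserves it. All column maxima of a Monge matrix can be found by inspecting a number of entries linear in its number of rows plus columns (Aggarwal et al. 1987).

After $\tilde O(|\Pi'|)$ preprocessing, point location in the envelope of $\Pi'$ evaluates $\Omega$ in logarithmic time (Kirkpatrick 1983). Thus $\Delta'$ costs $\tilde O(|\Pi'|+\sum_{i\in\Delta'}|Q_i|)$. Summing over $\Delta'$ gives the bound required in Step 2. □

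### 5.2 The Algorithm

Assume $m\ge2$, apply Lemma 1 with $r=\sqrt m$, and work in the resulting network. Consider a block $H$ with source $u$, sink $v$ and $M_H$ linear pieces. For each node $j$ of $H$, let $F_j$ be the arrival function from $u$ to $j$ within $H$, and let $G_j$ be the one from $j$ to $v$. Here $F_u$ and $G_v$ are the identity.

By induction on the decomposition tree, the paths from $u$ to $j\ne u$ form a series-parallel network, as do the paths from $j\ne v$ to $v$. Proposition 1 therefore computes each $F_j$ and $G_j$ in $O^*(M_H)$ time.

**Candidate times.** For each breakpoint $\tau$ of an arc of $H$ with tail $x$, make two searches in the skeleton, using the arrival functions of the blocks as arc functions. One finds earliest arrival times from $(v,G_x(\tau))$. The other finds latest departure times to $(u,F_x^{-1}(\tau))$. Do this for every block, and also search forward from $(1,0)$ and backward from $(n,T)$.

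Let $\mathcal T_y$ be the set of all times obtained at skeleton node $y$, including the starting times of the searches. It has $O(M)$ elements. Each $(y,t)$ with $t\in\mathcal T_y$ will receive a label $\hat w_y(t)\le w_y(t)$.

**Local times.** For each node $j$ of $H$, let $\Lambda_j$ consist of

- the breakpoints of $F_j^{-1}$ and $G_j$, and
- for each anchor arising from an arc of $H$, the earliest arrival time at $j$ from it and the latest departure time from $j$ to it, within $H$, where these exist.

The times of the second kind are those of the *mangroves* of He et al. (2019), restricted to one block. We have $|\Lambda_j|=O^*(M_H)$. The points of $\Lambda_j$ divide the time axis into closed intervals, which we call *slots*. Both $F_j^{-1}$ and $G_j$ are affine on each slot.

The *local TEN* of $H$ has nodes $(j,\tau)$ for $\tau\in\Lambda_j$. Consecutive copies of a node are joined by a waiting arc, whose reward is the time between them. For each arc $a=(x,y)$ of $H$, there is an arc of reward zero from $(x,\tau)$ to $(y,f_a(\tau))$ whenever both timed nodes are present.

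**Crossing a block.** Let $h=\hat w_u$, let $S$ be the set of times in $\mathcal T_u$ with finite labels, and let $S'=\mathcal T_v$.

1. For each $j$ and each slot $E$ at $j$ with finite right end $\tau$, give $(j,\tau)$ the value
$$\max\{h(s)+\tau-F_j(s):s\in S,\ F_j(s)\in E\}.$$
This is one query, and an empty maximum is $-\infty$.
2. Propagate these values along longest paths in the local TEN, which is acyclic. Call the results $z(j,\tau)$.
3. For each $j$ and each slot $E$ at $j$ with finite left end $\tau$, offer $z(j,\tau)+G_j^{-1}(t)-\tau$ to the times $t\in S'\cap G_j(E)$.
4. For each $j$ and each slot $E$ at $j$, form the patch $G_j^{-1}(t)-F_j(s)$ with domain $F_j^{-1}(E)\times G_j(E)$. Apply Lemma 5 to all these patches, with $f=f_H$.

The label $\hat w_v(t)$ is raised to the best value that $t$ receives in steps 3 and 4. Algorithm 1 states the whole procedure.

**Algorithm 1: The MTTP in a series-parallel network**

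```
input : series-parallel network D, travel time functions, horizon T
output: minimum travel time from node 1 to node n
Form the skeleton and the blocks, with r = sqrt(m);
Compute all F_j and G_j, the candidate times and the local times;
Label (1,t) with t for each candidate time t >= 0;
Set all other labels to -infinity;
for each skeleton node v other than 1, in topological order do
    for each block H with sink v do
        Cross H by steps 1-4;
    for consecutive candidate times t < t' at v, in increasing order do
        label(v,t') <- max{ label(v,t'), label(v,t) + t' - t };
return T - label(n,T)
```

**Proposition 3** *Algorithm 1 solves the MTTP on a series-parallel network in $O^*(M\sqrt m)$ time.*

*Proof.* We first show that no label exceeds the true idle time. Steps 1–3 extend timed paths by actual travel and waiting. So does step 4 when $G_j^{-1}(t)\ge F_j(s)$. If $G_j^{-1}(t)<F_j(s)$, step 4 proposes less than $h(s)$. Since $f_H(s)\le t$, an idle time of at least $h(s)$ is attainable by crossing $H$ as fast as possible and waiting at $v$. Hence $\hat w_y(t)\le w_y(t)$ throughout. Tracing back the proposals yields a timed path whose idle time is at least the label.

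Now take an optimal solution as in Lemma 4. Each of its travel subpaths contains an anchor and follows fastest paths to and from it. As arrival functions are strictly increasing, its times before the anchor are latest departure times. So every arrival and departure at a skeleton node $y$ occurs at a time in $\mathcal T_y$.

We show by induction along this solution that the label at each such time is at least its idle time. This holds at the source, and the final sweep at each skeleton node accounts for waiting there. Suppose that the solution enters block $H$ at time $s$ and reaches its sink at time $t$. Consider its positive waits at nodes of $H$ other than $u$ and $v$. There are three cases.

*No wait.* Then $G_u^{-1}(t)=s=F_u(s)$, and a patch for node $u$ proposes $h(s)$ to $t$.

*One wait, at $j$.* The wait lasts from $F_j(s)$ to $G_j^{-1}(t)$. If this interval lies in one slot, step 4 accounts for it. Otherwise it contains a point of $\Lambda_j$. Step 1 reaches the first such point, step 2 reaches the last, and step 3 completes the crossing.

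*Two or more waits.* Every travel subpath between the first and last wait begins and ends at interior nodes of $H$. By Lemma 4, it has an anchor on an arc of $H$, and so it is a path in the local TEN. In particular, the first wait ends at a local time and the last begins at one. Steps 1–3 again account for all the waiting.

It follows that $\hat w_n(T)=w_n(T)$.

It remains to bound the time. The candidate times require $O(M)$ searches in an acyclic skeleton with $O(m/r)$ arcs, costing $\tilde O(Mm/r)$. A block $H$ has $O(r)$ nodes and arcs. Its functions $F_j$ and $G_j$, local TEN and patches therefore have total size and construction time $O^*(rM_H)$. By Lemma 5, crossing it takes $O^*(M+rM_H)$ time. Since $\sum_HM_H\le2M$, the total is
$$O^*(Mm/r+rM)=O^*(M\sqrt m).\qquad\square$$

## 6 A Lower Bound for the MTTP

A single stop lets a vehicle choose two times, one before the stop and one after it. We use these times to select an edge of a graph, and the route to select a second edge. Squared differences force the two edges to share an endpoint. Quadratic weights play a similar role in the reductions of Abboud and Dahlgaard (2016) for dynamic planar graphs.

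**Proposition 4** *Let a simple graph have $e\ge1$ edges with weights in $\{0,\dots,B\}$. With $O(e)$ operations, we can construct a series-parallel MTTP instance with $M=O(e)$, five arcs per route, and rational data of $O(\log(e+B+1))$ bits. Its optimal value determines whether the graph has a triangle and, if so, the minimum weight of a triangle.*

*Proof.* Discard isolated vertices and number the others $1,\dots,k$, so that $k\le2e$. Write $\omega(i,x)$ for the weight of edge $ix$. Set
$$L=2k+1,\quad T=L(k+1),\quad W=3B+1,\quad V=W(2kL+1),\quad U=W+Vk+2WkT.$$
The *period* of vertex $i$ is the set of integer times $Li,\dots,Li+2k$. In the notation of Section 2, the network is
$$D=a\,\Bigl(\sum_{g=1}^k b_g\sum_{x\text{ adjacent to }g}y_{gx}\,y'_{gx}\Bigr)\,z,$$
where each symbol is one arc. A route thus selects an ordered edge $(g,x)$.

We first give each arc an auxiliary function $\gamma$ on $[0,T]$. For all ordered edges $(i,p)$, $(i,q)$ and $(i,g)$, set
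$$\gamma_a(Li+k-p)=Wp^2-Vi+\omega(i,p),$$
$$\gamma_z(Li+k+q)=Wq^2+Vi,$$
$$\gamma_{b_g}(\tau)=\omega(i,g)\quad\text{for all }\tau\text{ in the period of }i.$$
These functions equal $U$ at all other integers, and are interpolated linearly between integers. The remaining functions are affine:
$$\gamma_{y_{gx}}(\tau)=2Wx\tau+2Wx^2+\omega(g,x),\qquad\gamma_{y'_{gx}}(\tau)=-2Wx\tau.$$
Each edge contributes $O(1)$ arcs and pieces, and every $\gamma$ is at most $U$ in absolute value.

Let $\Gamma$ be the least sum of the five functions along a route, over all routes and all times $0\le\tau_1\le\dots\le\tau_5\le T$. We claim that $\Gamma$ is the minimum weight of a triangle if one exists, and that $\Gamma\ge W$ otherwise.

The minimum is attained at integer times. Indeed, replace each $\tau_j$ by $\lfloor\tau_j+\xi\rfloor$, using one $\xi$ drawn uniformly from $[0,1)$. This preserves the order of the times, and the expected sum equals the original sum.

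Consider integer times on route $(g,x)$. If $a$, $b_g$ or $z$ takes its default value, the sum is at least $U-Vk-2WkT=W$. Otherwise $\tau_1=Li+k-p$ and $\tau_5=Li'+k+q$ for edges $ip$ and $i'q$. Moreover, $\tau_2$ lies in the period of a neighbor $i''$ of $g$, with $i\le i''\le i'$. Since
$$\tau_4-\tau_3\le\tau_5-\tau_1=L(i'-i)+p+q,$$
the sum is at least
$$W(p-x)^2+W(q-x)^2+(V-2WxL)(i'-i)+\omega(i,p)+\omega(i'',g)+\omega(g,x).\tag{3}$$
As $V-2WxL\ge W$, expression (3) is at least $W$ unless $p=q=x$ and $i=i''=i'$. In that case $i,x,g$ form a triangle and (3) is its weight.

Conversely, any triangle $i,x,g$ has weight less than $W$. This weight is attained on route $(g,x)$ at the times
$$\tau_1=\tau_2=\tau_3=Li+k-x,\qquad\tau_4=\tau_5=Li+k+x\le T-1.\tag{4}$$
This proves the claim.

Finally, let $C=U+1$ and $\varepsilon=1/(100C^2)$, and give each arc the travel time $\varepsilon(C+\gamma)$. Travel times lie in $(0,2\varepsilon C)$. Each $\gamma$ has slopes of absolute value less than $2C$, so strict FIFO holds. Let OPT be the optimal value of this MTTP instance.

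The entry times of a feasible timed path are ordered, so $\mathrm{OPT}\ge\varepsilon(5C+\Gamma)$. If a triangle exists, take (4) for one of minimum weight, and enter the $j$th arc at time $\tau_j+2\varepsilon C(j-1)$. This schedule is feasible. It changes the sum of the functions $\gamma$ by at most
$$2C\cdot2\varepsilon C\cdot(0+1+2+3+4)=0.4.$$
Thus $\lfloor\mathrm{OPT}/\varepsilon-5C\rfloor$ is the minimum weight of a triangle if one exists, and is at least $W$ otherwise. □

The *triangle conjecture* (Abboud and Vassilevska Williams 2014) asserts that, for some $\delta>0$, no algorithm decides in $O(e^{1+\delta})$ time whether a graph with $e$ edges contains a triangle. The model is the word RAM with words of logarithmic length.

**Corollary 1** *Consider series-parallel instances with at most five arcs per route and rational data of $O(\log M)$ bits. On the word RAM, the MDP can be solved in $M^{1+o(1)}$ time. If the triangle conjecture holds, there is a $\delta>0$ such that the MTTP cannot be solved in $O(M^{1+\delta})$ time.*

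*Proof.* Every linear piece computed in Proposition 1 is a composition of at most five input pieces, and every breakpoint is the intersection of two such lines. All numbers therefore have $O(\log M)$ bits, which gives the first statement. The second is Proposition 4 with $B=0$. □

Proposition 4 also bears on the exponent in Proposition 3. An $O(M^{3/2-\eta})$ algorithm for the series-parallel MTTP would find a minimum weight triangle on $k$ vertices with $O(k^{3-2\eta})$ operations. Truly subcubic time for that problem was long conjectured to be impossible, and was achieved only recently, by algebraic methods (Alman and Vassilevska Williams 2026). We therefore do not claim that $3/2$ is optimal. The triangle conjecture requires only some exponent greater than $1$ and, as far as we know, remains open.

## 7 Concluding Remarks

We have given exact subquadratic algorithms for the MDP and the MTTP in series-parallel networks with continuous, piecewise linear, strictly FIFO travel times. Under the triangle conjecture, the two problems have different complexity on these networks. The extra difficulty comes from choosing the route and the waits together, since either choice alone can be made in almost linear time.

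Our results concern worst-case running time, and we have not tested the algorithms computationally. Two questions remain. The first is whether the new algebraic algorithms for weighted triangles can bring the exponent for the series-parallel MTTP below $3/2$. The second is whether the bounds of Propositions 1 and 3 extend to all networks of bounded treewidth.

## References

Abboud, Amir, Søren Dahlgaard. 2016. Popular conjectures as a barrier for dynamic planar graph algorithms. *Proceedings of FOCS 2016*. arXiv:1605.03797.

Abboud, Amir, Virginia Vassilevska Williams. 2014. Popular conjectures imply strong lower bounds for dynamic problems. *Proceedings of FOCS 2014*. 434–443.

Aggarwal, Alok, Maria Klawe, Shlomo Moran, Peter Shor, Robert Wilber. 1987. Geometric applications of a matrix-searching algorithm. *Algorithmica* **2** 195–208.

Alman, Josh, Virginia Vassilevska Williams. 2026. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

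Blauth, Jannis, Stephan Held, Dirk Müller, Niklas Schlomberg, Vera Traub, Thorben Tröbst, Jens Vygen. 2022. Vehicle routing with time-dependent travel times: Theory, practice, and benchmarks. arXiv:2205.00889.

Borradaile, Glencora, Morgan Shirley. 2017. Time-dependent shortest paths in bounded treewidth graphs. arXiv:1706.01508.

Brent, Richard P. 1974. The parallel evaluation of general arithmetic expressions. *Journal of the ACM* **21**(2) 201–206.

Correa, José, Tobias Harks, Vincent Kreuzen, Jannik Matuschke. 2017. Fare evasion in transit networks. *Operations Research* **65**(1) 165–183.

Foschini, Luca, John Hershberger, Subhash Suri. 2014. On the complexity of time-dependent shortest paths. *Algorithmica* **68**(4) 1075–1097.

Hashimoto, Hideki, Mutsunori Yagiura, Toshihide Ibaraki. 2008. An iterated local search algorithm for the time-dependent vehicle routing problem with time windows. *Discrete Optimization* **5**(2) 434–456.

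He, Edward, Natashia Boland, George Nemhauser, Martin Savelsbergh. 2019. Dynamic discretization discovery algorithms for time-dependent shortest path problems. *Optimization Online*, Eprint 2019-02-7082.

He, Edward, Natashia Boland, George Nemhauser, Martin Savelsbergh. 2021. Time-dependent shortest path problems with penalties and limits on waiting. *INFORMS Journal on Computing* **33**(3) 997–1014.

Ibaraki, Toshihide, Shinji Imahori, Koji Nonobe, Kensuke Sobue, Takeaki Uno, Mutsunori Yagiura. 2008. An iterated local search algorithm for the vehicle routing problem with convex time penalty functions. *Discrete Applied Mathematics* **156**(11) 2050–2069.

Kirkpatrick, David. 1983. Optimal search in planar subdivisions. *SIAM Journal on Computing* **12**(1) 28–35.

Li, Lei, Wen Hua, Xingzhong Du, Xiaofang Zhou. 2017. Minimal on-road time route scheduling on time-dependent graphs. *Proceedings of the VLDB Endowment* **10**(11) 1274–1285.

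Omer, Jérémy, Michael Poss. 2019. A polynomial algorithm for minimizing travel time in time-dependent networks with waits. *Optimization Online*, Eprint 2019-03-7101.

Preparata, Franco P., Se June Hong. 1977. Convex hulls of finite sets of points in two and three dimensions. *Communications of the ACM* **20**(2) 87–93.

Valdes, Jacobo, Robert E. Tarjan, Eugene L. Lawler. 1982. The recognition of series parallel digraphs. *SIAM Journal on Computing* **11**(2) 298–313.
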